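\documentclass[12pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=25mm]{geometry}
\usepackage{amssymb,booktabs,microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Zq}{\mathbb{Z}/q}
\newcommand{\pE}{\widetilde{E}}
\newcommand{\one}{\mathbf{1}}

\title{A threshold for $A_k(n,d,w)$ at fixed weight and distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine, up to a constant factor, the first level $k$ at which
Polak's semidefinite bounds $A_k(n,d,w)$ and $B_k(n,d,w)$ improve the
packing bound for binary constant weight codes. Here $w$ and the even
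distance $d$ are fixed, with $4\le d\le 2w$, and $n$ is large. If the
first $s-1$ divisibility conditions for the corresponding Steiner
system hold and the $s$th fails, this level has order $n^s$.
Consequently, for fixed $d$, $w$, and $k\ge4$, the inequality
$A_k<B_k$ holds for only finitely many lengths.
\end{abstract}

\maketitle

\section{Introduction and main result}

Write $A(n,d,w)$ for the largest number of binary words of length $n$
and weight $w$ with pairwise Hamming distances at least $d$. Polak
\cite{Polak}, following Gijswijt, Mittelmann, and Schrijver \cite{GMS},
defined upper bounds $A_k(n,d,w)\le B_k(n,d,w)$ based on sets of $k$
words. Chang \cite{Chang} showed that $A_4(19,6,8)<674$, whereas
$B_4(19,6,8)$ has integer part $693$. We ask what becomes of such
improvements when $d$ and $w$ stay fixed and $n$ grows: how large must
$k$ be before either bound does better than counting?

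Let $d$ be even with $4\le d\le2w$, and put $t=w-d/2+1$, so that
$1\le t<w$. Identify words with $w$-subsets of $[n]=\{1,\dots,n\}$.
A set of words has minimum distance at least $d$ exactly when no
$t$-set lies in two of its words; we then call it a \emph{code}.
A given $(t-j)$-set lies in at most
\[
\lambda_j=\binom{n-t+j}{j}\Big/\binom{w-t+j}{j}
\qquad(0\le j\le t)
\]
words of a code. The number $P=\lambda_t=\binom nt/\binom wt$ is the
\emph{packing bound}. If all $\lambda_j$ are integers and $n$ is large,
Keevash's theorem \cite{Keevash} gives a Steiner system, so
$A(n,d,w)=P$. Our result covers all other large lengths.

\begin{theorem}\label{thm:main}
Fix $d$ and $w$ as above. There are $c>0$ and $n_0$ with the following
property. Let $n\ge n_0$, suppose that some $\lambda_j$ is not an
integer, and let $s$ be the least such $j$. Then
\begin{itemize}
\item[(a)] $A_k(n,d,w)=B_k(n,d,w)=P$ for $4\le k\le cn^s$;
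\item[(b)] $A_k(n,d,w)\le B_k(n,d,w)\le
P\lfloor\lambda_s\rfloor/\lambda_s<P$ for $k\ge\lceil\lambda_s\rceil$;
\item[(c)] $cn^{t-s}\le P-A(n,d,w)\le c^{-1}n^{t-s}$.
\end{itemize}
In particular, the first level at which either bound is less than $P$ is
\[
\Theta(n^s)=\Theta\Bigl(\frac{P}{P-A(n,d,w)}\Bigr).
\]
\end{theorem}

The main assertion is (a). The number in (b) is Johnson's bound
\cite{Johnson} with a single rounding, so the hierarchy needs order
$n^s$ levels to recover any part of what that rounding gains.
For example, $A_4(n,6,8)=B_4(n,6,8)=\binom n6/28$ for all large $n$,
and for infinitely many $n$ no improvement occurs before a level of
order $n^5$. We do not compute $c$ or $n_0$. For $d=2w-2$ and for
$d=w=4$, Corollary~\ref{cor:exact} also gives the order of the first
level at which $\lfloor A_k(n,d,w)\rfloor=A(n,d,w)$.

The closest earlier results known to us concern $t=1$, where codes are
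matchings. Grigoriev \cite{Grigoriev} proved that sums of squares need
linear degree to exclude a perfect matching in a complete graph of odd
order, and Potechin \cite{Potechin} made this bound exact. Au, Lindzey,
and Tun\c{c}el \cite{ALT} studied the Lov\'asz--Schrijver rank of
hypergraph matching relaxations. Like Grigoriev, we start from Tseitin's
inconsistent linear equations on an expander. The plan of embedding them
in part of a structure and solving the rest exactly was used for perfect
matchings by Austrin and Risse \cite{AR}. The new step is to fit an
expander with order $n^s$ nodes into a design on $n$ points, while
treating all failures of divisibility at once
(Lemma~\ref{lem:split} and Proposition~\ref{prop:partition}).

\section{The bounds \texorpdfstring{$A_k$ and $B_k$}{Ak and Bk}}

The definitions are those of \cite[Section~1.1]{Polak}. Denote by $F$
the set of all words and by $\cC_j$ the family of subsets of $F$ with at
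most $j$ elements. For $x:\cC_k\to\R$, $j\le k$, and $D\in\cC_j$, the
matrix $M_{j,D}(x)$ has entries $x(C\cup C')$, its rows and columns
being indexed by the sets $C\supseteq D$ with
$|D|+2|C\setminus D|\le j$. Both programs maximize
$\sum_{u\in F}x(\{u\})$ over functions that have $x(\varnothing)=1$ and
vanish on sets that are not codes. For $A_k$, every $M_{k,D}(x)$ must be
positive semidefinite. For $B_k$, the matrix $M_{k,D}(x)$ is replaced by
$M_{k-1,D}(x)$ when $|D|<2$. By \cite[Proposition~1.1]{Polak}, for
$k\ge3$,
\begin{equation}\label{eq:hierarchy}
A(n,d,w)\le A_k(n,d,w)\le B_k(n,d,w)\le A_{k-1}(n,d,w).
\end{equation}

Our upper bounds come from a standard conditioning argument, in the
manner of Lov\'asz and Schrijver \cite{LS}.

\begin{lemma}\label{lem:local}
Suppose that every code contained in $U\subseteq F$ has at most $a$
words, where $a$ is an integer. If $k\ge\max(4,a+1)$ and $x$ is feasible
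for $B_k$, then $\sum_{u\in U}x(\{u\})\le a$.
\end{lemma}

\begin{proof}
For $D\subseteq U$ with $|D|\le a$, put
$\sigma(D)=\sum_{u\in U\setminus D}x(D\cup\{u\})$. We show that
$\sigma(D)\le(a-|D|)x(D)$ by downward induction on $|D|$. If $|D|=a$,
then $\sigma(D)=0$. If $|D|<a$, the semidefinite constraint for $D$
includes the rows $D$ and $D\cup\{u\}$. Hence $x(D)\ge0$, and the
Cauchy--Schwarz inequality and the induction hypothesis give
\[
\sigma(D)^2\le x(D)\sum_{u\in U\setminus D}
\bigl(x(D\cup\{u\})+\sigma(D\cup\{u\})\bigr)
\le x(D)(a-|D|)\sigma(D).
\]
This proves the claim, and $D=\varnothing$ gives the lemma.
\end{proof}

Apply the lemma to the words through a $(t-j)$-set and sum over all such
sets. Since $\binom n{t-j}\lambda_j=\binom w{t-j}P$, we obtain
\begin{equation}\label{eq:upper}
B_k(n,d,w)\le P\lfloor\lambda_j\rfloor/\lambda_j
\qquad\text{for }k\ge\max(4,\lfloor\lambda_j\rfloor+1).
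\end{equation}
The case $j=0$ shows that $B_k(n,d,w)\le P$ for all $k\ge4$.

\section{The construction for large \texorpdfstring{$n$}{n}}

From now on, constants depend only on $w$ and $t$. \emph{Points} are
positive integers or elements of an auxiliary infinite set $Z$. A
\emph{new} point is an element of $Z$ not used so far. A
\emph{$t$-vector} $f$ is a finitely supported integer function on
$t$-sets of points, and its \emph{edges} are the sets in its support.
A \emph{$t$-graph} is a finite family of $t$-sets, identified with its
indicator function. For a $t$-graph $Y$, let $\Delta(Y)$ be the largest
number of edges through a $(t-1)$-set.

Put $q_i=\binom{w-i}{t-i}$ and $q=q_0q_1\cdots q_t$. The \emph{defect}
of $f$ is the function
\[
\delta f(I)=\sum_{e\supseteq I}f(e)\ \bmod q_{|I|}
\qquad(|I|\le t).
\]
It is additive in $f$, and $q\,\delta f=0$. We call $f$ \emph{divisible}
if $\delta f=0$. The \emph{clique} $K_u=\binom ut$ of a $w$-set $u$ is
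divisible. A $t$-graph is \emph{decomposable} if it is an edge-disjoint
union of cliques. We use two known theorems.
\begin{itemize}
\item[(I)] (Graver and Jurkat \cite{GJ}; Wilson \cite{Wilson}.)
A divisible $t$-vector on a set of at least $w+t$ points is an integer
combination of cliques on that set.
\item[(II)] (Keevash \cite{Keevash}; Glock, K\"uhn, Lo, and Osthus
\cite{GKLO}.) There is $\varepsilon_0>0$ such that, for large $n$, every
divisible $t$-graph $G$ on $[n]$ with
$\Delta(\overline G)\le\varepsilon_0n$ is decomposable. Here
$\overline G=\binom{[n]}t\setminus G$.
\end{itemize}

The \emph{link} $f_I$ is the $(t-|I|)$-vector given by
$f_I(e)=f(I\cup e)$ for $e$ disjoint from $I$, and zero otherwise. Its
defect is taken with parameters $(w-|I|,t-|I|)$, so that
$\delta f_I(I')=\delta f(I\cup I')$ for $I'$ disjoint from $I$.

A \emph{negative copy} of a $t$-set $e$ is a $t$-graph
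$K_u\setminus\{e\}$, where $u$ consists of $e$ and $w-t$ new points. A
\emph{positive copy} is obtained from a negative copy by replacing each
of its edges with a negative copy of that edge. These $t$-graphs have
defects $-\delta\{e\}$ and $\delta\{e\}$, respectively. Each of their
edges consists of a proper subset of $e$ and new points.

\begin{lemma}\label{lem:trace}
Let $R$ be a finite set of points and $m\ge-1$. Suppose that
$\delta f(I)=0$ whenever $|I|>m$. Then there is an integer combination
$g$ of cliques $K_u$ such that every edge of $f-g$ has at most $m$ points
in $R$, and every $u\cap R$ lies in an edge of $f$.
\end{lemma}

\begin{proof}
Call $e\cap R$ the trace of an edge $e$. Let $I$ be a largest trace, and
suppose that $|I|>m$. The link $f_I$ is divisible and its edges avoid
$R$. By (I), which is trivial when $|I|=t$, it is an integer combination
of cliques on $(w-|I|)$-sets $u'$ avoiding $R$. Subtract from $f$ the
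same combination of the cliques $K_{I\cup u'}$. This keeps the defect,
removes the trace $I$, and creates only traces properly contained in
$I$. Finitely many such steps prove the lemma.
\end{proof}

The next lemma provides absorbers. Building them from integral
decompositions is an idea of Keevash, isolated by Delcourt, Kelly, and
Postle \cite{DKP}. The last property in the statement is called
\emph{edge-intersecting} in \cite{HP}. We include a short derivation
from (I) and (II).

\begin{lemma}\label{lem:absorber}
Let $L$ be a divisible $t$-graph with point set $R$. There is a $t$-graph
$W$ with no edge inside $R$ such that $W$ and $W\cup L$ are both
decomposable. Moreover, $W$ can be chosen so that $e\cap R$ lies in an
edge of $L$ for every $e\in W$.
\end{lemma}

\begin{proof}
Extend each $t$-subset of $R$ to a $w$-set by new points. The cliques of
these sets are edge-disjoint. Add further new points to obtain a large
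set $R'$ with $|R'|\equiv w\pmod{w!}$, so that $\binom{R'}t$ is
divisible. Delete the chosen cliques from $\binom{R'}t$. By (II), the
remainder satisfies the first assertion.

For the second assertion, Lemma~\ref{lem:trace} with $m=-1$ gives
multisets $\cU^+$ and $\cU^-$ of $w$-sets, each meeting $R$ inside an
edge of $L$, with
\[
L+\sum_{u\in\cU^-}K_u=\sum_{u\in\cU^+}K_u.
\]
The two sides describe the same multiset of $t$-sets. Take a negative
copy of each member of this multiset, and let $T$ be their union. The
right side groups the copies into $t$-graphs $T_u$ with $u\in\cU^+$. The
left side groups them into $t$-graphs $T_u$ with $u\in\cU^-$, together
with one copy for each edge of $L$. Since $\delta T_u=-\delta K_u=0$, the
first assertion applies to $T_u$ and gives a $t$-graph $W_u$, whose
additional points we take to be new.

Let $W$ be the edge-disjoint union of $T$ and all the $W_u$. It splits
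into the graphs $T_u\cup W_u$ for $u\in\cU^+$ and $W_u$ for $u\in\cU^-$.
Similarly, $W\cup L$ splits into $T_u\cup W_u$ for $u\in\cU^-$, the
graphs $W_u$ for $u\in\cU^+$, and the cliques formed by an edge of $L$
and its negative copy. So both are decomposable. Every edge of $W$ has a
new point and meets $R$ inside some $u$.
\end{proof}

We now split a defect into bounded pieces that are evenly spread over
$[n]$. When $m=t-s$, every edge of a piece will have at least $s$ points
in $Z$, which can be placed freely. This is the source of the exponent
in Theorem~\ref{thm:main}(a).

\begin{lemma}\label{lem:split}
For $0\le m<t<w$ there is an integer $\kappa$ with the following
property. Let $n\ge1$, and let $\delta f$ be supported on subsets of
$[n]$ of size at most $m$. Then $\delta f=\sum_\alpha\delta H_\alpha$
for finitely many $t$-graphs $H_\alpha$ on $[n]\cup Z$ such that
\begin{itemize}
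\item[(i)] $H_\alpha$ has at most $\kappa$ points, and $\delta H_\alpha$
is supported on subsets of $[n]$;
\item[(ii)] a set $I\subseteq[n]$ lies in an edge of at most
$\kappa n^{m-|I|}$ of the $H_\alpha$ if $|I|\le m$, and of none if
$|I|>m$.
\end{itemize}
\end{lemma}

\begin{proof}
It suffices to find $t$-vectors $h_\alpha$ with these properties and with
$\sum_e|h_\alpha(e)|$ bounded. Indeed, we may then replace each edge $e$
by $|h_\alpha(e)|$ positive or negative copies, according to its sign.
This keeps the defect and (ii), and gives a $t$-graph of bounded size.

First suppose that $\delta f$ is supported on subsets of $[r]$, where
$r\le n$ is bounded by a constant. Apply Lemma~\ref{lem:trace} with
$R=[r]$, and rename all other points injectively as points of $Z$. We get
a vector $h$ on $[r]\cup Z$ with $\delta h=\delta f$, whose edges have at
most $m$ points in $[r]$. Only finitely many defects can occur here, so
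$h$ can be taken from a fixed finite list. Thus one vector suffices. With
$r=0$, this settles $m=0$.

Now let $m\ge1$, and by induction let $\kappa'$ be the constant for
$(m-1,t-1,w-1)$. We treat the points $a=n,n-1,\dots,\kappa'+2$ in turn.
Before step $a$, the current defect $\delta f$ is supported on subsets of
$[a]$ of size at most $m$. The induction hypothesis, with $a-1$ in place
of $n$, splits the defect of the link $f_{\{a\}}$ into defects of
$(t-1)$-graphs $H$ on $[a-1]\cup Z$. For each $H$, choose $b$ with
$a-\kappa'-1\le b<a$ that is not a point of $H$, and put
\[
h=\{e\cup\{a\}:e\in H\}-\{e\cup\{b\}:e\in H\},
\]
a difference of indicator functions. For $I$ avoiding $a$ and $b$ we have
\[
\delta h(I)=0,\qquad \delta h(I\cup\{a,b\})=0,\qquad
\delta h(I\cup\{a\})=-\delta h(I\cup\{b\})=\delta H(I).
\]
So $\delta h$ is supported on subsets of $[a]$ of size at most $m$.
Subtract all these vectors $h$ from $f$. Since $h_{\{a\}}=H$, the link at
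$a$ becomes divisible, and the defect is now supported on subsets of
$[a-1]$ of size at most $m$. After the last step, the previous paragraph
applies with $r=\min(n,\kappa'+1)$ and supplies one more vector.

It remains to check (ii). Suppose that $I\subseteq[n]$ lies in an edge of
a vector $h$ made from $H$ at step $a$. One possibility is that $I$ lies
in an edge of $H$. Then $|I|\le m-1$, and over all steps there are at
most $n\cdot\kappa'n^{m-1-|I|}$ such $h$. Otherwise some $i\in I$ equals
$a$ or $b$, and $I\setminus\{i\}$ lies in an edge of $H$. Then $|I|\le m$
and $i\le a\le i+\kappa'+1$, so there are at most
$m(\kappa'+2)\kappa'n^{m-|I|}$ such $h$. This gives (ii) for a suitable
$\kappa$.
\end{proof}

A \emph{$\kappa$-pattern} is a $t$-graph on a specified set of at most
$\kappa$ points of $[n]\cup Z$, in which every edge meets $Z$. A
\emph{placement} is an injection of this set into $[n]$ that fixes the
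points already in $[n]$. We place patterns by a random greedy argument of
the kind used in \cite{Keevash,GKLO}.

\begin{lemma}\label{lem:place}
Fix $\kappa$ and $0<\rho\le2^{-\kappa-3}$, put
$\theta(\kappa,\rho)=\rho/(2^{\kappa+t+2}\,t!)$, and let $n$ be large.
Let $Y$ be a $t$-graph on $[n]$ with $\Delta(Y)\le\rho n$. Consider a
finite list of $\kappa$-patterns such that each $I\subseteq[n]$ with
$|I|<t$ lies in an edge of at most $\theta(\kappa,\rho)n^{t-|I|}$ of them.
Then the patterns have placements whose images are edge-disjoint from
each other and from $Y$, and whose union $Y'$ has $\Delta(Y')\le\rho n$.
\end{lemma}

\begin{proof}
Place the patterns in order, each uniformly at random among the
placements whose image is edge-disjoint from $Y$ and from the union $Y'$
of the earlier images. Stop if $\Delta(Y')>\rho n$.

Suppose that we have not stopped, and send the $Z$-points of the next
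pattern to independent uniform points of $[n]$. The resulting map fails
to be injective with probability at most $\kappa^2/n$. A given edge is
sent onto an edge of $Y\cup Y'$ with probability at most $2\rho$, as we
see by revealing one of its $Z$-points last. There are at most $2^\kappa$
edges. Hence at least half of all the maps are permitted placements.

Fix a $(t-1)$-set $I_0$. Let $\xi_i\le\kappa$ count the edges through
$I_0$ in the $i$th image, with $\xi_i=0$ after stopping. Let $\mu_i$ be
twice the expected number of edges of the $i$th pattern that the
unrestricted random map sends onto $t$-sets containing $I_0$. Given any
history, the expectation of $\xi_i$ is at most $\mu_i$. An edge that
meets $[n]$ in $I$ is sent onto a given $t$-set $e\supseteq I$ with
probability at most $t!\,n^{|I|-t}$. Summing over the at most $n$ sets
$e\supset I_0$ and the at most $2^t$ sets $I\subsetneq e$ gives
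\[
\sum_i\mu_i\le2n\cdot2^t\cdot2^\kappa\,\theta(\kappa,\rho)\,t!=\rho n/2.
\]
Since $2^{\xi_i/\kappa}\le1+\xi_i/\kappa$, the expectation of
$2^{\sum_i\xi_i/\kappa}$ is at most $\exp(\rho n/(2\kappa))$. By Markov's
inequality, $\sum_i\xi_i>\rho n$ has probability at most
$\exp(-(\ln2-\frac12)\rho n/\kappa)$. A union bound over $I_0$ shows
that, with positive probability, all patterns are placed and
$\Delta(Y')\le\rho n$.
\end{proof}

Let $X$ be an oriented cubic graph with $N$ nodes, arc set $\Gamma$, and
a distinguished node $o$. Call $y\in(\Zq)^\Gamma$ \emph{balanced at} a
node $v$ if
\begin{equation}\label{eq:balance}
\sum_{\gamma\text{ into }v}y_\gamma-\sum_{\gamma\text{ out of }v}y_\gamma
+\one_{v=o}=0\quad\text{in }\Zq.
\end{equation}
Summing over $v$ shows that no $y$ is balanced at every node.

\begin{proposition}\label{prop:partition}
There is $\varepsilon>0$ such that the following holds for large $n$ and
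$1\le s\le t$. Let $G$ be a $t$-graph on $[n]$ with
\begin{equation}\label{eq:hyp}
\Delta(\overline G)\le\varepsilon n,\qquad
\delta G(I)=0\quad\text{whenever }|I|>t-s,
\end{equation}
and let $X$ be as above with $N\le\varepsilon n^s$. Then for each
$y\in(\Zq)^\Gamma$ there is a partition of $G$ into $t$-graphs $G_v(y)$,
one for each node, such that $G_v(y)$ depends only on the three
coordinates of $y$ at $v$, and is decomposable if $y$ is balanced at $v$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:split} to $G$ with $m=t-s$, obtaining a constant
$\kappa_1$ and graphs $H_\alpha$. As $m<t$, they are
$\kappa_1$-patterns. There are finitely many $t$-graphs on at most
$(3q+1)\kappa_1$ points, up to isomorphism. Choose $\kappa_2\ge\kappa_1$
so that each divisible one has an absorber as in
Lemma~\ref{lem:absorber} with at most $\kappa_2$ points, including those
of $R$. Put
\[
\rho_2=\min\Bigl(2^{-\kappa_2-3},\frac{\varepsilon_0}2\Bigr),\qquad
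\rho_1=\frac{\theta(\kappa_2,\rho_2)}{2q^3},\qquad
\varepsilon=\frac{\theta(\kappa_1,\rho_1)}{2q\kappa_1}.
\]
Then $\varepsilon\le\rho_1\le\rho_2/2$. We may take the same constants
for all $s$.

For each $\alpha$, list $H_\alpha$ a total of $q$ times for every arc and
once more for the node $o$. This makes $3qN/2+1\le2qN$ entries for each
$\alpha$. A set $I\subseteq[n]$ lies in an edge of at most
\[
2qN\kappa_1n^{t-s-|I|}\le\theta(\kappa_1,\rho_1)\,n^{t-|I|}
\]
listed patterns. Lemma~\ref{lem:place}, with $Y=\overline G$, places them
edge-disjointly in $G$. Call the images of $H_\alpha$ \emph{tokens of
type $\alpha$}. The union $Y_1$ of all tokens has
$\Delta(Y_1)\le\rho_1n$. By Lemma~\ref{lem:split}(i), a placement fixes
every set in the support of $\delta H_\alpha$, so each token of type
$\alpha$ has defect $\delta H_\alpha$. Therefore
\begin{equation}\label{eq:tokens}
\delta Y_1=(q|\Gamma|+1)\sum_\alpha\delta H_\alpha=\delta G.
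\end{equation}

Given $y$, regard $y_\gamma$ as an element of $\{0,\dots,q-1\}$. For each
type, give the first $y_\gamma$ tokens of the arc $\gamma$ to its head
and the other $q-y_\gamma$ to its tail. Give the extra token to $o$. Let
$L_{\alpha,v}(y)$ be the union of the tokens of type $\alpha$ held by
$v$. Their number is at most $3q+1$ and is congruent modulo $q$ to the
left side of \eqref{eq:balance}. So $L_{\alpha,v}(y)$ is divisible when
$y$ is balanced at $v$.

For each $\alpha$, each $v$, and each of the at most $q^3$ balanced
assignments to the arcs at $v$, take an absorber for $L_{\alpha,v}(y)$.
Regard it as a $\kappa_2$-pattern on the points of $L_{\alpha,v}(y)$ and
additional points in $Z$. If $I\subseteq[n]$ lies in an edge of this
absorber, then it lies in an edge of $L_{\alpha,v}(y)\subseteq Y_1$. For
$|I|<t$, at most $\rho_1n^{t-|I|}$ edges of $Y_1$ contain $I$. Each of
them belongs to one token, which can be held by at most two nodes. Hence
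$I$ lies in an edge of at most
$2q^3\rho_1n^{t-|I|}=\theta(\kappa_2,\rho_2)n^{t-|I|}$ absorbers.
Lemma~\ref{lem:place}, with $Y=\overline G\cup Y_1$, places the absorbers
edge-disjointly in $G\setminus Y_1$. Their union $Y_2$ is decomposable
and has $\Delta(Y_2)\le\rho_2n$.

By \eqref{eq:tokens}, the remainder $G'=G\setminus(Y_1\cup Y_2)$ is
divisible. Also $\Delta(\overline{G'})\le2\rho_2n\le\varepsilon_0n$, so
$G'$ is decomposable by (II). Let $G_v(y)$ consist of the tokens held by
$v$, all the absorbers made for $v$, and, if $v=o$, the graph $G'$. These
graphs partition $G$, and $G_v(y)$ depends only on the coordinates at
$v$. If $y$ is balanced at $v$, decompose each $L_{\alpha,v}(y)$ together
with its own absorber, and decompose the other parts separately.
\end{proof}

\section{Feasible solution and exact value}

By a theorem of Bollob\'as \cite{Bollobas}, there is $\eta>0$ such that,
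for every large even $N$, some cubic graph on $N$ nodes has at least
$\eta|U|$ edges leaving each set $U$ of at most $N/2$ nodes. Let $X$ be
such a graph, with any orientation. Let $\cV_r$ be the linear span of the
complex functions on $(\Zq)^\Gamma$ that depend on at most $r$
coordinates. Write $\beta_v$ for the indicator function of
\eqref{eq:balance}. The following is a version modulo $q$ of the
construction of Grigoriev \cite{Grigoriev} and Schoenebeck
\cite{Schoenebeck}.

\begin{lemma}\label{lem:functional}
Let $r<\eta N/16$. There is a linear functional $\pE$ on the functions on
$(\Zq)^\Gamma$, real on real functions, such that for all $g\in\cV_r$ and
all nodes $v$,
\[
\pE1=1,\qquad \pE|g|^2\ge0,\qquad \pE(\beta_vg)=\pE g.
\]
\end{lemma}

\begin{proof}
Put $\omega=\exp(2\pi i/q)$ and $\chi_a(y)=\omega^{a\cdot y}$ for
$a\in(\Zq)^\Gamma$. These characters form a basis of all functions, and
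those for which $a$ has at most $r$ nonzero entries span $\cV_r$. For a
function $p$ from the nodes to $\Zq$, let the \emph{gradient} $\nabla p$
assign to each arc the value at its head minus the value at its tail.
Call $p$ \emph{small} if it is nonzero at fewer than $N/2$ nodes. Define
\[
\pE\chi_a=
\begin{cases}
\omega^{-p(o)},&a=\nabla p\text{ with }p\text{ small},\\
0,&\text{otherwise}.
\end{cases}
\]
Two small functions have a common zero and $X$ is connected, so $p$ is
unique. Clearly $\pE1=1$ and $\pE\overline g=\overline{\pE g}$.

Suppose that a gradient $\nabla p$ has at most $2r$ nonzero entries. Each
arc between two level sets of $p$ gives such an entry. By expansion, the
level sets of size at most $N/2$ have total size at most $4r/\eta<N/4$.
So there is exactly one other level set. After subtracting a constant, we
may thus assume that $p$ is nonzero at fewer than $N/4$ nodes.

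Divide the vectors $a$ with at most $r$ nonzero entries into classes,
two vectors being equivalent if their difference is a gradient. Fix $a_0$
in each class. For $a$ in that class write $a-a_0=\nabla p_a$, with $p_a$
nonzero at fewer than $N/4$ nodes. If $a$ and $a'$ are equivalent, then
$p_a-p_{a'}$ is small, and so
\[
\pE(\chi_a\overline{\chi_{a'}})
=\omega^{-p_a(o)}\,\overline{\omega^{-p_{a'}(o)}}.
\]
If they are not, the left side is zero. The matrix of these values is a
direct sum of positive semidefinite matrices of rank one, which proves
$\pE|g|^2\ge0$.

Finally, with $\one_v$ the indicator function of the node $v$,
\[
\beta_v\chi_a=\frac1q\sum_{j\in\Zq}
\omega^{j\one_v(o)}\chi_{a+j\nabla\one_v}.
\]
Let $a$ have at most $r$ nonzero entries. If $a$ is not a gradient, $\pE$
vanishes on $\chi_a$ and on every summand. Otherwise $a=\nabla p$ with
$p$ nonzero at fewer than $N/4$ nodes. Then $p+j\one_v$ is small, and
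$\pE$ takes the value $\omega^{-p(o)}=\pE\chi_a$ on every summand.
\end{proof}

\begin{proposition}\label{prop:lower}
There is $c>0$ such that, for large $n$ and $1\le s\le t$, every
$t$-graph $G$ on $[n]$ satisfying \eqref{eq:hyp} gives
\[
A_k(n,d,w)\ge|G|\Big/\binom wt\qquad\text{for }4\le k\le cn^s.
\]
\end{proposition}

\begin{proof}
Let $N$ be the largest even integer not exceeding $\varepsilon n^s$, and
put $c=\eta\varepsilon/100$. Then $3k<\eta N/16$, so
Lemma~\ref{lem:functional} applies with $r=3k$. Take the partitions of
Proposition~\ref{prop:partition}. For each node $v$ and each balanced
assignment to its arcs, fix a decomposition of $G_v(y)$, and let $Q_v(y)$
be the corresponding set of words. Put $Q_v(y)=\varnothing$ if $y$ is not
balanced at $v$. The graphs $G_v(y)$ are edge-disjoint, so the sets
$Q_v(y)$ are disjoint and their union $Q(y)$ is a code for every $y$.
Define
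\[
\phi_S(y)=\one_{S\subseteq Q(y)},\qquad x(S)=\pE\phi_S
\qquad(S\in\cC_k).
\]
Then $x(\varnothing)=1$, and $x(S)=0$ if $S$ is not a code.

We have $\phi_{\{u\}}=\sum_v\one_{u\in Q_v(y)}\in\cV_3$, and therefore
$\phi_S=\prod_{u\in S}\phi_{\{u\}}\in\cV_{3k}$. For any real vector
$(z_C)$ indexed by the rows of $M_{k,D}(x)$,
\[
\sum_{C,C'}z_Cz_{C'}\,x(C\cup C')
=\pE\Bigl(\sum_Cz_C\phi_C\Bigr)^2\ge0.
\]
Thus $x$ is feasible for $A_k$. Since $y\mapsto|G_v(y)|$ belongs to
$\cV_3$, its objective value satisfies
\[
\binom wt\sum_{u\in F}x(\{u\})
=\sum_v\pE\bigl(\beta_v|G_v|\bigr)
=\pE\sum_v|G_v|=|G|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $G=\binom{[n]}t$. A set $I\subseteq[n]$ with $|I|\le t$ lies in
$\lambda_{t-|I|}q_{|I|}$ edges of $G$, so the choice of $s$ gives
\eqref{eq:hyp}. Proposition~\ref{prop:lower} yields $A_k(n,d,w)\ge P$ for
$4\le k\le cn^s$. Together with \eqref{eq:hierarchy} and the case $j=0$
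of \eqref{eq:upper}, this proves (a). The case $j=s$ proves (b).

The fractional part of $\lambda_s$ is at least $1/q_{t-s}$. So (b) gives
$P-A(n,d,w)\ge P/(q_{t-s}\lambda_s)$, which has order $n^{t-s}$. For the
other inequality in (c), use Lemma~\ref{lem:place} to place just one
token of each type from the proof of Proposition~\ref{prop:partition}.
By Lemma~\ref{lem:split}(ii) with $I=\varnothing$, their union $Y$ has
$O(n^{t-s})$ edges. Since $\delta Y=\delta G$ and
$\Delta(Y)\le\varepsilon_0n$, the graph $G\setminus Y$ is decomposable by
(II). This gives a code of size $P-O(n^{t-s})$. Decreasing $c$ if
necessary completes the proof.
\end{proof}

\section{Special cases}

For $(d,w)=(6,8)$ we have $t=6$, $\lambda_0=1$, and
$\lambda_j=\lambda_{j-1}(n-6+j)/(j+2)$. Checking integrality gives the
order of the first level that improves $\binom n6/28$:
\begin{center}
\begin{tabular}{lc}
\toprule
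Large lengths $n$ & First improving level\\
\midrule
$n\equiv0,1\pmod3$ & $\Theta(n)$\\
$n\equiv2,11\pmod{12}$ & $\Theta(n^2)$\\
$n\equiv17,32,41,56\pmod{60}$ & $\Theta(n^3)$\\
none of the above, and $n\equiv0,6\pmod7$ & $\Theta(n^5)$\\
\bottomrule
\end{tabular}
\end{center}
For the remaining lengths all $\lambda_j$ are integers. Short lengths
behave differently: at $n=19$ the packing bound is $969$, well above the
value of $A_4$ in \cite{Chang}.

The hierarchy can also stall a second time. Let $n\equiv4\pmod6$ be
large. The complete graph minus a perfect matching satisfies
\eqref{eq:hyp} with $w=3$ and $s=t=2$. Theorem~\ref{thm:main},
Proposition~\ref{prop:lower}, and Lemma~\ref{lem:local} with $U=F$ give
\[
A_k(n,4,3)=B_k(n,4,3)=
\begin{cases}
n(n-1)/6,&4\le k\le cn,\\
n(n-2)/6,&n/2\le k\le cn^2,\\
n(n-2)/6-1/3,&k\ge n^2/6.
\end{cases}
\]
The last value is $A(n,4,3)$, by the formula quoted in the next proof.

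\begin{corollary}\label{cor:exact}
Let $k^*$ be the least $k\ge4$ with
$\lfloor A_k(n,d,w)\rfloor=A(n,d,w)$. For fixed $w\ge3$ and large $n$,
its order in the following cases is:
\begin{center}
\begin{tabular}{llc}
\toprule
$(d,w)$ & Lengths & $k^*$\\
\midrule
$(2w-2,w)$ & $(w-1)\nmid(n-1)$ & $\Theta(n)$\\
$(2w-2,w)$ & $(w-1)\mid(n-1)$ and $w(w-1)\nmid n(n-1)$ & $\Theta(n^2)$\\
$(4,4)$ & $n\equiv1,3\pmod6$ & $\Theta(n)$\\
$(4,4)$ & $n\equiv0,5\pmod6$ & $\Theta(n^2)$\\
\bottomrule
\end{tabular}
\end{center}
For these $(d,w)$ and all other large $n$, we have $k^*=4$.
\end{corollary}

\begin{proof}
The first two rows have $t=2$, with $s=1$ and $s=2$, respectively. For
large $n$, the theorem of Caro and Yuster \cite{CY} gives
$A(n,d,w)=\lfloor\frac nw\lfloor\frac{n-1}{w-1}\rfloor\rfloor$ in the
first row and $A(n,d,w)=\lfloor P\rfloor-1$ in the second. Both values
are less than $\lfloor P\rfloor$, so Theorem~\ref{thm:main}(a) gives the
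lower bounds on $k^*$. The upper bounds follow from
Theorem~\ref{thm:main}(b) and from Lemma~\ref{lem:local} with $U=F$.

For $d=w=4$, it is known that
$A(n,4,4)=\lfloor\frac n4A(n-1,4,3)\rfloor$; the last cases were settled
by Bao and Ji \cite{BJ}. Lemma~\ref{lem:local}, applied to the words
through each point, gives $k^*=O(n^2)$. If $n\equiv1,3\pmod6$, then $s=1$
and $\frac n4A(n-1,4,3)=n(n-1)(n-3)/24$ is the bound in
Theorem~\ref{thm:main}(b), so $k^*=O(n)$. Parts (a) and (c) give the
lower bound for these lengths, and also for $n\equiv0\pmod6$, where
$s=2<t$.

Let $n\equiv5\pmod6$. By (II), the pairs of $[n]$ not contained in $[5]$
decompose into triples. Let $\overline G$ consist of these triples and
all ten triples of $[5]$. Every pair lies in $n-3$ or $n-5$ edges of $G$,
so \eqref{eq:hyp} holds with $s=2$. For $4\le k\le cn^2$,
Proposition~\ref{prop:lower} gives
\[
A_k(n,4,4)\ge\frac{n(n-1)(n-3)}{24}-\frac53,
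\quad\text{whereas}\quad
A(n,4,4)\le\frac{n(n-1)(n-3)}{24}-\frac n{12}.
\]
Hence $k^*>cn^2$. For the large lengths not listed, a Steiner system
exists and $A_4(n,d,w)=P=A(n,d,w)$.
\end{proof}

\subsection*{Data availability}
The proofs use no data and no computer calculation.

\subsection*{Use of AI tools}
This note, including its proofs, was written by an AI model (Claude).

\begin{thebibliography}{99}

\bibitem{ALT} Y.~H. Au, N.~Lindzey, and L.~Tun\c{c}el,
\emph{On connections between association schemes and analyses of
polyhedral and positive semidefinite lift-and-project relaxations},
arXiv:2008.08628.

\bibitem{AR} P.~Austrin and K.~Risse,
\emph{Perfect matching in random graphs is as hard as Tseitin},
arXiv:2201.10835.

\bibitem{BJ} J.~Bao and L.~Ji,
\emph{The completion determination of optimal $(3,4)$-packings},
Des. Codes Cryptogr. \textbf{77} (2015), 217--229.

\bibitem{Bollobas} B.~Bollob\'as,
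\emph{The isoperimetric number of random regular graphs},
European J. Combin. \textbf{9} (1988), 241--244.

\bibitem{CY} Y.~Caro and R.~Yuster,
\emph{Packing graphs: the packing problem solved},
Electron. J. Combin. \textbf{4} (1997), R1.

\bibitem{Chang} J.~Chang,
\emph{A new upper bound for $A(19,6,8)$}, arXiv:2611.00173.

\bibitem{DKP} M.~Delcourt, T.~Kelly, and L.~Postle,
\emph{A short proof of the existence of $K_q^r$-absorbers},
arXiv:2412.09710.

\bibitem{GMS} D.~C. Gijswijt, H.~D. Mittelmann, and A.~Schrijver,
\emph{Semidefinite code bounds based on quadruple distances},
IEEE Trans. Inform. Theory \textbf{58} (2012), 2697--2705.

\bibitem{GKLO} S.~Glock, D.~K\"uhn, A.~Lo, and D.~Osthus,
\emph{The existence of designs via iterative absorption: hypergraph
$F$-designs for arbitrary $F$},
Mem. Amer. Math. Soc. \textbf{284} (2023), no.~1406.

\bibitem{GJ} J.~E. Graver and W.~B. Jurkat,
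\emph{The module structure of integral designs},
J. Combin. Theory Ser. A \textbf{15} (1973), 75--90.

\bibitem{Grigoriev} D.~Grigoriev,
\emph{Linear lower bound on degrees of Positivstellensatz calculus proofs
for the parity}, Theoret. Comput. Sci. \textbf{259} (2001), 613--622.

\bibitem{HP} C.~Henderson and L.~Postle,
\emph{On the hypergraph Nash-Williams' conjecture}, arXiv:2512.04071.

\bibitem{Johnson} S.~M. Johnson,
\emph{A new upper bound for error-correcting codes},
IRE Trans. Inform. Theory \textbf{8} (1962), 203--207.

\bibitem{Keevash} P.~Keevash,
\emph{The existence of designs}, arXiv:1401.3665.

\bibitem{LS} L.~Lov\'asz and A.~Schrijver,
\emph{Cones of matrices and set-functions and $0$--$1$ optimization},
SIAM J. Optim. \textbf{1} (1991), 166--190.

\bibitem{Polak} S.~C. Polak,
\emph{Semidefinite programming bounds for constant weight codes},
IEEE Trans. Inform. Theory \textbf{65} (2019), 28--38.

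\bibitem{Potechin} A.~Potechin,
\emph{Sum of squares lower bounds from symmetry and a good story},
arXiv:1711.11469.

\bibitem{Schoenebeck} G.~Schoenebeck,
\emph{Linear level Lasserre lower bounds for certain $k$-CSPs},
Proc. 49th IEEE Symposium on Foundations of Computer Science (2008),
593--602.

\bibitem{Wilson} R.~M. Wilson,
\emph{The necessary conditions for $t$-designs are sufficient for
something}, Utilitas Math. \textbf{4} (1973), 207--215.

\end{thebibliography}

\end{document}
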